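\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\sB}{{\mathcal B}}
\newcommand{\sC}{{\mathcal C}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sE}{{\mathcal E}}
\newcommand{\sL}{{\mathcal L}}
\newcommand{\sW}{{\mathcal W}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\bT}{{\mathbb T}}
\newcommand{\bS}{{\mathbb S}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Finite energy solutions for a fluid-solid interaction model with a moving Lipschitz interface:\\[2mm] almost sure local existence and generic non-existence}
\end{center}
\begin{center}
Claude\\
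Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

\noindent
{\small {\bf Abstract:}
We study a smooth, linearly elastic body immersed in a three-dimensional Navier--Stokes fluid. The interface moves, and the elastic equation is neither damped nor regularized. When the interface is held fixed, this system has a solution for every datum of finite energy. For the moving interface we prove two opposite results. If the dyadic spectral blocks of any finite energy datum are rotated at random, an operation with no smoothing effect, then almost surely there is a local in time solution. It has a $C^1$ interface, satisfies the energy equality, and is unique in an explicit regularity class. For a Baire generic finite energy datum, on the other hand, there is no time interval on which a weak solution satisfies the energy inequality while the fluid region stays a uniformly bi-Lipschitz image of the initial one. Both results are governed by the boundary trace of the elastic stress.}

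\section{Introduction}
An elastic body in a viscous fluid is described by a parabolic and a hyperbolic system, coupled across a surface whose position is one of the unknowns. The basic a priori bound for this problem is the energy inequality. It is therefore natural to ask whether finite initial energy is enough to start the motion.

If the interface is held fixed, the answer is yes. Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{BGLT} proved this by exploiting the hidden regularity of the elastic stress on the boundary. Bucci and Lasiecka \cite{BL} used the same regularity to obtain improved integrability of the fluid velocity on the interface for the linearized model. They also pointed out that no counterpart of \cite{BGLT} was available for a moving interface. That question is the subject of this paper.

The known results for a moving interface are of two kinds. Those of the first kind concern smooth data. They begin with Coutand and Shkoller \cite{CS}, and the assumptions were weakened in \cite{KT,RV,BGT,KLT}. The weakest assumptions we know of on the initial velocities of the fluid and the solid are $H^2\times H^{9/8}$ for a general body \cite{BGT}, and $H^{3/2+\varepsilon}\times H^{1+\varepsilon}$ for a flat interface \cite{KLT}, in both cases with compatibility conditions. Results of the second kind give finite energy solutions to modified models, in which the energy controls the geometry. The modification may be a regularizing term \cite{Bo}, a thin elastic layer on the interface \cite{MC}, or a second gradient viscoelastic law \cite{BKS}. In the unmodified model the energy bounds the displacement of the interface only in $H^{1/2}$, which does not even make it continuous.

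We show that for the unmodified three-dimensional model the counterpart of \cite{BGLT} holds, locally in time, for almost every finite energy datum. We also show that, among solutions with uniformly bi-Lipschitz geometry and the energy inequality, it fails for a Baire generic datum. The positive result follows from a deterministic theorem that requires no additional interior regularity of the solid. Its hypothesis on the solid is an $L_7$ bound for boundary traces of the clamped elastic wave. The fluid velocity need not be Lipschitz, so we cannot control the geometry by integrating a bound on its gradient. We integrate the momentum equation in time instead. This gives a stationary Stokes system for the displacement, whose nonlinear terms are Young integrals. For the negative result we send a concentrated pressure wave onto the interface. If the interface stays Lipschitz, the wave does less work than the fluid has to dissipate in order to resist it.

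Random data were used for supercritical wave equations by Burq and Tzvetkov \cite{BT}. Our randomization, and the way it improves $L_p$ bounds, are taken from Burq and Lebeau \cite{BLe}. Dense sets of pathological data in that context appear in \cite{ST}. In fluid-structure interaction, Kuan and \v{C}ani\'c \cite{KC} proved deterministic ill-posedness and probabilistic well-posedness for a semilinear viscous wave equation on the plane, a reduced model without a free boundary. Our estimate for the elastic stress is related to the elliptic--hyperbolic splitting in \cite{BGLT,BL} and to the anisotropic trace estimates of \cite{RV}.

\smallskip
The paper is organized as follows. Section~\ref{s:model} presents the model, the statements, and the trace estimate for the solid. Section~\ref{s:det} proves the deterministic theorem. Section~\ref{s:main} proves the two parts of the main result.

\section{The mathematical model, statement of the main result}\label{s:model}
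\subsection{The PDE problem}
Let $\Omega_s\Subset\Omega$ be bounded smooth domains in $\mathbb R^3$ such that $\Omega_f=\Omega\setminus\overline{\Omega}_s$ is connected. Put $\Gamma_s=\partial\Omega_s$, $\Gamma_f=\partial\Omega$ and $\Sigma_s=(0,T)\times\Gamma_s$. The unit normal $\nu$ on $\Gamma_s$ points out of $\Omega_s$. Given Lam\'e constants $\lambda,\mu>0$, set
\[
\epsilon(u)=\operatorname{sym}\nabla u,\qquad \sigma(w)=\lambda(\dv w)\Id+2\mu\,\epsilon(w),\qquad \bT(u,p)=\epsilon(u)-p\,\Id .
\]
At time $t$ the fluid fills $\Omega_f(t)=\Phi(t,\Omega_f)$, where $\Phi=x+w$ on $\Gamma_s$ and $\Phi=x$ on $\Gamma_f$. The system is
\begin{equation}\label{e:system}
\left\{
\begin{aligned}
&u_t+(u\cdot\nabla)u=\dv\bT(u,p),\quad \dv u=0 &&\text{in }\Omega_f(t),\\
&w_{tt}=\dv\sigma(w) &&\text{in }\Omega_s,\\
&u=0&&\text{on }\Gamma_f,\\
&w_t=u\circ\Phi,\quad \sigma(w)\nu=(\bT(u,p)\circ\Phi)\operatorname{cof}(\nabla\Phi)\,\nu&&\text{on }\Gamma_s,\\
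&(u,w,w_t)|_{t=0}=y_0=(u_0,w_0,z_0).
\end{aligned}\right.
\end{equation}
The elastic equation is linear and is posed in the reference configuration. Injectivity of $x+w$ in the interior of the solid is neither imposed nor asserted.

\subsection{Functional setting, notions of solution}
Throughout, $T\le1$. We abbreviate $L_p(0,T;X)$ and $H^1(0,T;X)$ to $L_pX$ and $H^1X$, and we write $If(t)=\int_0^tf$. The pairings over $\Omega_f$ and $\Gamma_s$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The energy space is
\[
Y=H\times H^1_0(\Omega_s)\times L_2(\Omega_s),
\]
where $H$ consists of the solenoidal fields in $L_2(\Omega_f)$ with zero normal trace on $\Gamma_f$. The condition $w_0|_{\Gamma_s}=0$ says that the interface starts at $\Gamma_s$. The energy of the solid is $\sE_s=\frac12\int_{\Omega_s}(|w_t|^2+\sigma(w):\epsilon(w))$, and $\|y_0\|_Y^2$ is twice the total initial energy.

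We recall the hidden regularity theorem. It is proved in \cite{LLT} for the wave equation; see \cite{BGLT,RV,BGT} for the Lam\'e system.

\begin{lemma}\label{l:hidden}
Let $(w_0,z_0)\in H^1_0\times L_2$, $f\in L_1L_2(\Omega_s)$, and $\zeta\in H^1(\Sigma_s)$ with $\zeta(0)=0$. The problem
\[
w_{tt}-\dv\sigma(w)=f,\qquad w|_{\Sigma_s}=\zeta,\qquad (w,w_t)(0)=(w_0,z_0)
\]
has a unique solution with $(w,w_t)\in C([0,T];H^1\times L_2)$. This norm and $\|\sigma(w)\nu\|_{L_2(\Sigma_s)}$ are bounded by the norms of the data, uniformly in $T\le1$. Supports propagate with finite speed. If $f=0$, then $\sE_s(t)=\sE_s(0)+\int_0^t\langle\sigma(w)\nu,\zeta_t\rangle$.
\end{lemma}

For $f=0$ we split
\begin{equation}\label{e:split}
\sigma(w)\nu=g_0+\Lambda\zeta .
\end{equation}
Here $g_0=\sigma(w^0)\nu$ is the traction of the \emph{clamped} solution $w^0$, which has $\zeta=0$, and $\Lambda\zeta$ is the traction of the solution with zero initial data.

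\begin{definition}[Weak solution]\label{d:weak}
A pair $(u,w)$ is a weak solution with Lipschitz interface on $[0,T]$, with datum $y_0\in Y$, if the following hold.
\begin{itemize}
\item $(w,w_t)\in C([0,T];H^1\times L_2)$ solves the elastic equation with data $(w_0,z_0)$.
\item There are $L\ge1$ and $\Phi\in C([0,T]\times\overline\Omega_f;\overline\Omega)$ such that each $\Phi(t)$ is $L$-bi-Lipschitz, $\Phi(0,x)=x$, $\Phi=x$ on $\Gamma_f$, and $\Phi=x+w$ on $\Gamma_s$.
\item $\dv u=0$ in $\Omega_f(t)=\Phi(t,\Omega_f)$, the field $v=u\circ\Phi$ lies in $L_\infty L_2\cap L_2H^1$, $v=0$ on $\Gamma_f$, and $w=Iv$ on $\Gamma_s$.
\item For every solenoidal $\varphi\in C_c^\infty([0,T]\times\Omega)$ and almost every $t$,
\begin{multline}\label{e:weak}
\int_{\Omega_f(t)}u\cdot\varphi-(u_0,\varphi(0))+\int_0^t\langle\sigma(w)\nu,\varphi\circ\Phi\rangle\\
=\int_0^t\!\int_{\Omega_f(t')}\big(u\cdot\varphi_t+(u\otimes u-\epsilon(u)):\nabla\varphi\big).
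\end{multline}
\item For almost every $t$,
\begin{equation}\label{e:energy}
\frac12\int_{\Omega_f(t)}|u|^2+\sE_s(t)+\int_0^t\!\int_{\Omega_f(t')}|\epsilon(u)|^2\le\frac12\|y_0\|_Y^2 .
\end{equation}
\end{itemize}
\end{definition}

The second and third items give $w|_{\Sigma_s}\in H^1(\Sigma_s)$. Hence the traction in \eqref{e:weak} belongs to $L_2(\Sigma_s)$.

We next describe the class in which solutions will be constructed. Fix
\[
q=7,\qquad s=\tfrac9{20},\qquad \rho=s-\tfrac1q,\qquad \beta=\tfrac{21}{40},
\qquad\text{so that}\quad \tfrac3q<s<\tfrac12<\beta<1-s .
\]
Fractional spaces $W^{r,p}$ are Slobodeckij spaces. Let $\sW=\{\phi\in W^{1,q'}(\Omega_f):\phi|_{\Gamma_f}=0\}$. For a Banach space $X$, let $\sB(X)$ be the space of functions $z:(0,T)\to X$, extended by zero to $t<0$, for which
\[
\|z\|_{\sB(X)}^2=\int_0^\infty\|z-z(\cdot-h)\|_{L_2X}^2\,\frac{dh}{h^{1+2\beta}}<\infty .
\]
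For functions on $\Omega_f$ and on $\Gamma_s$, respectively, put
\[
[f]=\|f\|_{L_2L_q}+\|If\|_{\sB(W^{s,q})},\qquad
[g]_\Gamma=\|g\|_{L_2W^{-1/q,q}}+\|Ig\|_{\sB(W^{\rho,q})}.
\]
Let $\sX_T$ be the Banach space of pairs $U=(v,\pi)$ with $v|_{\Gamma_f}=0$ and
\[
\|U\|_T=[v]+[\nabla v]+[\pi]+\|v_t\|_{L_2\sW'}<\infty .
\]
By dominated convergence, $t\mapsto\|U\|_t$ is continuous and tends to $0$ as $t\to0$.

Fix $\chi\in C^\infty(\overline\Omega_f)$ equal to $1$ near $\Gamma_s$ and to $0$ near $\Gamma_f$. Let $E\zeta$ be $\chi$ times the harmonic function in $\Omega_f$ that equals $\zeta$ on $\Gamma_s$ and $0$ on $\Gamma_f$. We write $Ev$ for $E(v|_{\Gamma_s})$. With $U\in\sX_T$ we associate
\begin{gather*}
\zeta=Iv|_{\Gamma_s},\qquad\Phi=x+E\zeta,\qquad F=\nabla\Phi,\qquad J=\det F,\qquad A=JF^{-1},\\
\bS=\big(\operatorname{sym}(\nabla v\,F^{-1})-\pi\,\Id\big)A^{\top},
\end{gather*}
and the solution $w$ given by Lemma~\ref{l:hidden} with $f=0$. Note that $\Phi_t=Ev$.

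\begin{definition}[Regular solution]
A pair $U\in\sX_T$ is a regular solution if $v(0)=u_0$, the maps $\Phi(t)$ are uniformly bi-Lipschitz, and for all $\phi\in\sW$
\begin{equation}\label{e:ale}
\frac d{dt}(Jv,\phi)+\big(\bS-v\otimes A(v-Ev),\nabla\phi\big)+\langle\sigma(w)\nu,\phi\rangle=0,\qquad\dv(Av)=0 .
\end{equation}
\end{definition}
This is \eqref{e:system} written for $v=u\circ\Phi$ and $\pi=p\circ\Phi$.

\subsection{New results: solvability in the energy space}
Let $A_f$ be the Stokes operator on $H$ with zero velocity on $\Gamma_f$ and zero traction on $\Gamma_s$. Let $A_s=-\dv\sigma$ with Dirichlet conditions. Both are positive and self-adjoint, and their $n$-th eigenvalues are comparable to $n^{2/3}$. This follows from the min-max principle: use Korn's inequality for the lower bound, and $n$ disjointly supported solenoidal bumps for the upper bound.

Fix real eigenfunctions forming orthonormal bases of the three factors of $Y$, ordered by eigenvalue. In each factor, the coefficients with $8^j\le n<8^{j+1}$ form the $j$-th \emph{block}, a vector of dimension $N_j=7\cdot8^j$. The compact group $\mathcal G=\prod_{j\ge0}O(N_j)^3$ acts on $Y$ by rotating the blocks. We denote the action by $y\mapsto y^\omega$ and give $\mathcal G$ its Haar probability measure. The action preserves the energy in each block. It therefore preserves the domain of every fractional power of $A_f$ and $A_s$, and $y^\omega$ is no smoother than $y$ in these scales.

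\begin{theorem}[Main result]\label{t:main}
\hfill
\begin{enumerate}
\item Let $y_0\in Y$. For almost every $\omega$ there is $T>0$ such that \eqref{e:system}, with datum $y_0^\omega$, has exactly one regular solution on $[0,T]$. It is a weak solution, equality holds in \eqref{e:energy}, and $w|_{\Gamma_s}\in C([0,T];C^1(\Gamma_s))$. It is the limit in $\sX_T$ of the regular solutions whose data are the first $n$ blocks of $y_0^\omega$. Moreover, there are $T_1,C>0$, independent of $y_0$, such that one can take $T=T_1$ with probability at least $1-C\|y_0\|_Y^2$.
\item There is a dense $G_\delta$ set of data $y_0\in Y$ for which no weak solution with Lipschitz interface, in the sense of Definition~\ref{d:weak}, exists on any interval $[0,T]$. The same holds in the subspace $\{w_0=0\}$ of $Y$.
\end{enumerate}
\end{theorem}

The first part rests on a deterministic criterion. Let $v^0=e^{-tA_f}u_0$, and let $\pi^0$ be the associated pressure. Let $Y_*$ be the Banach space of all $y_0\in Y$ for which
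\[
\|y_0\|_*=\|y_0\|_Y+\|(v^0,\pi^0)\|_{L_2(0,1;W^{1,q}\times L_q)}+\|Ig_0\|_{W^{1,q}((0,1)\times\Gamma_s)}<\infty .
\]

\begin{theorem}\label{t:det}
Every point of $Y_*$ has a neighborhood in $Y_*$ and a time $T>0$ such that each datum in the neighborhood has exactly one regular solution on $[0,T]$. This is a weak solution, equality holds in \eqref{e:energy}, and $w|_{\Gamma_s}\in C([0,T];C^1(\Gamma_s))$. The map $y_0\mapsto(U,w,w_t)$ is Lipschitz from the neighborhood into $\sX_T\times C([0,T];H^1\times L_2)$.
\end{theorem}

\begin{remark}
We prove uniqueness among regular solutions, and leave open uniqueness among all weak solutions. The second part of Theorem~\ref{t:main} allows any bi-Lipschitz constant. It does not address generalized solutions whose geometry has no such bound on $[0,T]$.
\end{remark}

\subsection{Regularity of the boundary traces for the elastic component}
The next lemma describes the response of the solid to a motion of its boundary. Apart from a static term, it costs a quarter of a tangential derivative of the boundary velocity and no time derivative.

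\begin{lemma}\label{l:trace}
There is $T_0>0$ such that, for $T\le T_0$,
\[
\Lambda\zeta=\Lambda_0\zeta+M\zeta_t
\]
whenever $\zeta\in H^1(\Sigma_s)$, $\zeta(0)=0$ and $\zeta_t\in L_2H^{1/4}$. Here $\Lambda_0:W^{1+\rho,q}(\Gamma_s)\to W^{\rho,q}(\Gamma_s)$ is bounded and independent of time. The operator $M$ is causal and commutes with time delays and with $I$. Uniformly in $T$,
\begin{equation}\label{e:M}
\|Mh\|_{L_2H^r(\Gamma_s)}\le C\|h\|_{L_2H^{r+1/4}(\Gamma_s)},\qquad0\le r\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $d$ be the distance to $\Gamma_s$. Let $\sC=\{x\in\Omega_s:d<d_0\}$ be a smooth collar, and extend $\nu$ to it as $-\nabla d$. By finite speed of propagation, for small $T_0$ we may replace $\Omega_s$ by $\sC$, with zero Dirichlet condition on $\{d=d_0\}$. Write $\sL=\dv\sigma$, and let $|\cdot|_r$ be the norm of $H^r(\Gamma_s)$. For $\operatorname{Re}\eta=\alpha\ge1$ and smooth data, consider
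\[
(\eta^2-\sL)y=f\ \text{ in }\sC,\qquad y=a\ \text{ on }\Gamma_s,\qquad y=0\ \text{ on }\{d=d_0\}.
\]

1. Put $e=|\eta|^2\|y\|_{L_2}^2+\|y\|_{H^1}^2$, $n=|\nabla y|_0^2$ and $b=|\eta|^2|a|_0^2+|a|_1^2$. The multiplier $\bar\eta\bar y$ and Korn's inequality give
\[
\alpha e\le C\big(\|f\|_{L_2}e^{1/2}+b^{1/2}n^{1/2}\big).
\]
Now use Rellich's multiplier $\partial_\nu\bar y$, cut off near $\{d=d_0\}$, and take real parts. The boundary term controls $\int_{\Gamma_s}a_0\partial_\nu y\cdot\partial_\nu\bar y$, where $a_0=\mu\,\Id+(\lambda+\mu)P$ and $P=\nu\otimes\nu$. Since $|\operatorname{Im}\eta^2|\le2\alpha|\eta|$, we obtain $n\le C(b+\alpha e+\|f\|_{L_2}e^{1/2})$. Together,
\begin{equation}\label{e:rellich}
\alpha e+n\le C\big(\alpha^{-1}\|f\|_{L_2}^2+b\big).
\end{equation}

2. The vector fields $X_j=(\nu\times\nabla)_j$, $j=1,2,3$, span the tangent planes to the level sets of $d$. Set
\[
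Z_j=PX_jP+(\Id-P)X_j(\Id-P).
\]
Then $Z_j-X_j$ has order zero, and $Z_j$ commutes with $a_0$. Let $\mathcal Q$ be the class of operators $Q_0+\sum_kQ_kZ_k$ with all $Q_k$ of order at most one. We have $\sL-a_0\partial_\nu^2\in\mathcal Q$ and $[Z_j,\mathcal Q]\subset\mathcal Q$. The field $[X_j,\partial_\nu]$ annihilates $d$, so it is tangential. Hence $[Z_j,a_0\partial_\nu^2]=a_0[Z_j,\partial_\nu^2]\in\mathcal Q$, and so $[Z_j,\sL]\in\mathcal Q$.

Apply \eqref{e:rellich} to $y$, $Z_jy$ and $Z_iZ_jy$. Once $\alpha$ is fixed large enough, the commutators are absorbed by the left side. This gives
\begin{equation}\label{e:tang}
|\sigma(y)\nu|_r\le C\big(\|f\|_{H^r(\sC)}+|\eta|\,|a|_r+|a|_{r+1}\big)
\end{equation}
for $r=0,1,2$, and by interpolation for $0\le r\le2$.

3. Let $Da$ be the solution with $\eta=0$ and $f=0$, and set $\Lambda_0a=\sigma(Da)\nu$. By elliptic theory \cite{ADN,LM}, $\Lambda_0$ is a pseudodifferential operator of order one, and $\|Da\|_{H^r}\le C|a|_{r-1/2}$. For $f=0$ put
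\[
M(\eta)a=\eta^{-1}\big(\sigma(y)\nu-\Lambda_0a\big).
\]
Apply \eqref{e:tang} first to $y$, and then to $y-Da$, which has zero boundary data and source $-\eta^2Da$. We find
\[
|M(\eta)a|_r\le C\big(|a|_r+|\eta|^{-1}|a|_{r+1}\big),\qquad |M(\eta)a|_r\le C|\eta|\,|a|_{r-1/2}.
\]
Split $a$ at the frequency $|\eta|^{4/3}$ of $\sqrt{-\Delta_{\Gamma_s}}$. Use the first bound for the low frequencies and the second for the high ones. The result is $|M(\eta)a|_r\le C|a|_{r+1/4}$, uniformly on $\operatorname{Re}\eta=\alpha$.

For $h\in C_c^\infty((0,\infty)\times\Gamma_s)$ define $Mh=(\Lambda-\Lambda_0)Ih$, with $\Lambda$ computed in the collar. This operator is causal and commutes with delays, and its Laplace symbol is $M(\eta)$. Plancherel's theorem and causality give \eqref{e:M}. The remaining assertions follow by density.
\end{proof}

\section{Proof of the deterministic result}\label{s:det}
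All constants in this section are independent of $T\le T_0$. We use the standard boundedness of $E:W^{r-1/p,p}(\Gamma_s)\to W^{r,p}(\Omega_f)$ for $(r,p)=(s,q)$, $(1,q)$, $(1+s,q)$ and $(1,3)$. Since $s>3/q$, the space $W^{s,q}(\Omega_f)$ is an algebra contained in $C(\overline\Omega_f)$.

\subsection{Auxiliary estimates}
\begin{lemma}\label{l:tools}
\hfill
\begin{enumerate}
\item[(i)] $\sB(X)\subset C([0,T];X)$, and $\sB(W^{s,q})$ is an algebra.
\item[(ii)] $\|If\|_{\sB(X)}\le CT^{1-\beta}\|f\|_{L_2X}$. If $\|\cdot\|_X\le C\|\cdot\|_{X_0}^{1-\theta}\|\cdot\|_{X_1}^\theta$ with $0<\theta<1-\beta$, and $z(0)=0$, then $\|z\|_{\sB(X)}\le C(\|z_t\|_{L_2X_0}+\|z\|_{L_2X_1})$.
\item[(iii)] $[af]\le C\|a\|_{\sB(W^{s,q})}[f]$.
\item[(iv)] If $v\in L_2W^{1,q}\cap H^1\sW'$ vanishes on $\Gamma_f$, then $v\in C([0,T];L_q)$ and $\big|\frac d{dt}\|v\|_{L_q}^2\big|\le C\|v_t\|_{\sW'}\|v\|_{W^{1,q}}$. In particular, for $U\in\sX_T$ and $0\le\theta\le1$,
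\begin{equation}\label{e:interp}
\|v\|_{L_{2/\theta}W^{\theta,q}}\le C\big(\|U\|_T+\|v(0)\|_{L_q}\big).
\end{equation}
\item[(v)] Multiplication by an entry of $\nabla E\zeta$ is bounded on $\sW$ and on $\sW'$, with norm at most $C\|\zeta\|_{W^{1+\rho,q}(\Gamma_s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Even reflection about $t=T$ extends $z\in\sB(X)$ to an element of $B^\beta_{2,2}(\mathbb R;X)$ with support in $[0,2]$ and equivalent norm. (For vector-valued Besov spaces see \cite{Am}.) The embedding follows from $\beta>1/2$. The algebra property then follows from the product rule for differences.

(ii) The difference $z-z(\cdot-h)$ is bounded in $L_2X_0$ by $\min(h,T)\|z_t\|_{L_2X_0}$, and in $L_2X_1$ by $2\|z\|_{L_2X_1}$. Insert these bounds in the definition of the norm.

(iii) This is Young's integral in Besov form; compare \cite{PT}. Reflect $a$ and $b=If$ as in (i), and take the paraproduct decomposition in time of $ab_t$, with values in $W^{s,q}$. The part in which $a$ has the lower frequency is bounded in $B^{\beta-1}_{2,2}$ by $C\|a\|_{L_\infty}\|b\|_{B^\beta_{2,2}}$. The frequencies of $b_t$ below $2^j$ have sup norm at most $C2^j\|b\|_{L_\infty}$. So the part in which $b_t$ has the lower frequency is bounded by $C\|a\|_{B^\beta_{2,2}}\|b\|_{L_\infty}$. The resonant part lies in $B^{2\beta-1}_{1,1}\subset B^{\beta-1}_{2,2}$, because $\beta>1/2$.

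The primitive of $ab_t$ is even about $T$, and hence supported in $[0,2]$. Its $B^\beta_{2,2}$ norm is therefore at most $C\|ab_t\|_{B^{\beta-1}_{2,2}}$. Mollification in time shows that this product is the pointwise one. The bound in $L_2L_q$ follows from (i).

(iv) For $v$ smooth in time, pair $v_t$ with $|v|^{q-2}v$, whose norm in $\sW$ is at most $C\|v\|_{L_q}^{q-2}\|v\|_{W^{1,q}}$. The general case follows by density, and \eqref{e:interp} by interpolation.

(v) Let $f$ be a first derivative of the harmonic extension of $\zeta$, normalized so that $\|f\|_{W^{s,q}}\le1$. Since $f$ is bounded, it suffices to bound $\phi\nabla f$ in $L_{q'}$ near $\Gamma_s$. Let $\Gamma^r\subset\Omega_f$ be the surface at distance $r$ from $\Gamma_s$. For $x\in\Gamma^r$, the interior estimate for harmonic functions gives
\[
|\nabla f(x)|^q\le Cr^{sq-q-3}\int_{B(x,r/2)}\int_{\Omega_f}\frac{|f(y)-f(y')|^q}{|y-y'|^{3+sq}}\,dy'\,dy .
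\]
Thus $\nabla f$ is $O(r^{s-1-3/q})$ in $L_\infty(\Gamma^r)$ and $O(r^{s-1-1/q})$ in $L_q(\Gamma^r)$. Consequently it is $O(r^{s-1-2/q})$ in $L_{2q}(\Gamma^r)$. Traces of $W^{1,q'}$ functions lie in $L_{q_*}(\Gamma^r)$, uniformly in $r$, where $1/q_*=1-3/(2q)$. By H\"older's inequality,
\[
\|\phi\nabla f\|_{L_{q'}(\Gamma^r)}\le Cr^{s-1-2/q}\|\phi\|_{W^{1,q'}} .
\]
The $q'$-th power of the right side is integrable at $r=0$ because $s>3/q$.
\end{proof}

\subsection{The linear fluid problem}
We use two standard facts about the Stokes system.

\smallskip\noindent
{\bf (S1)} \emph{Maximal regularity} (\cite{SS}, \cite[Chapter~7]{PS}). Let $1<r<\infty$. Impose zero traction on $\Gamma_s$, and either zero traction or zero velocity on $\Gamma_f$. Let $f\in L_2L_r$. Let $h\in L_2W^{1,r}\cap H^1(W^{1,r'})'$ be supported in a fixed compact subset of $\Omega_f$, with $h(0)=0$. Then
\[
v_t-\dv\bT(v,\pi)=f,\qquad\dv v=h,\qquad v(0)=0
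\]
has a unique solution $v\in L_2W^{2,r}\cap H^1L_r$, $\pi\in L_2W^{1,r}$, bounded by the data.

\smallskip\noindent
{\bf (S2)} \emph{Stationary estimates.} Let $j\in\{0,1\}$, $X_0=\sW'$ and $X_1=L_q$. Let $f\in X_j$, $K,h\in W^{j,q}$ and $g\in W^{j-1/q,q}(\Gamma_s)$. The problem
\[
(\bT(\xi,\Pi),\nabla\phi)=(f,\phi)+(K,\nabla\phi)-\langle g,\phi\rangle\quad\forall\phi\in\sW,\qquad\dv\xi=h,\qquad\xi|_{\Gamma_f}=0
\]
has a unique solution in $W^{1+j,q}\times W^{j,q}$, bounded by the data. For $j=1$ this follows from \cite{ADN}. The case $j=0$ follows by duality and interpolation, using a right inverse of the divergence to remove $h$ and to recover the pressure. By real interpolation the estimate also holds for $j=s$, with $X_s=(\sW',L_q)_{s,q}$.

\smallskip
Consider data $\sD=(k,R,K,B,g)$ of the following kind. The fields $k,R,K\in L_2L_q$ are supported in $\operatorname{supp}\chi$, we have $k(0)=R(0)=0$, and $B\in L_2W^{1,q/2}_0$. Put
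\begin{align*}
\|\sD\|={}&\|k\|_{L_2L_q}+\|k_t\|_{L_2\sW'}+\|R_t\|_{L_2\sW'}+[\dv R]+[K]\\
&+[B]+T^{1/4}\|B\|_{L_2W^{1,q/2}}+[g]_\Gamma .
\end{align*}

\begin{lemma}\label{l:linear}
If $\|\sD\|<\infty$, there is a unique $U=\mathcal S\sD\in\sX_T$ such that $v(0)=0$, $\dv v=\dv R$, and
\begin{equation}\label{e:linear}
\frac d{dt}(v-k,\phi)+(\bT(v,\pi),\nabla\phi)=(K+B,\nabla\phi)-\langle g,\phi\rangle\qquad\forall\phi\in\sW .
\end{equation}
It satisfies $\|U\|_T\le C\|\sD\|$.
\end{lemma}

\begin{proof}
Uniqueness follows from the energy identity and the surjectivity of $\dv:\sW\to L_{q'}$. In steps 1--3 we construct a solution bounded in $L_2(W^{1,q}\times L_q)$. The bound on $v_t$ then follows from \eqref{e:linear}.

1. First impose zero traction on all of $\partial\Omega_f$, and take $h=0$ in (S1). The map $f\mapsto v$ is bounded from $L_2L_r$ to $L_2W^{2,r}$ for $r=q$ and $r=q'$. Its adjoint is its time reversal, so it is also bounded from $L_2(W^{2,q'})'$ to $L_2L_q$. Complex interpolation gives
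\[
\|v\|_{L_2W^{1,q}}\le C\|f\|_{L_2(W^{1,q'})'} .
\]
Test the equation with $\nabla\psi$, where $\psi\in W^{2,q'}\cap W_0^{1,q'}$. The time derivative drops out, and $\Delta\psi$ is an arbitrary element of $L_{q'}$. Hence $\|\pi\|_{L_2L_q}$ obeys the same bound. By density we may allow any $f\in L_2(W^{1,q'})'$.

To prescribe the divergence, solve $\Delta\vartheta=\dv R$ with $\vartheta=0$ on $\partial\Omega_f$. Then $\vartheta\in L_2W^{2,q}$. For $\psi$ as above, $(\vartheta,\Delta\psi)=-(R,\nabla\psi)$. Since $R$ vanishes near $\Gamma_f$, this gives $\|\vartheta_t\|_{L_q}\le C\|R_t\|_{\sW'}$ and $\vartheta(0)=0$. The pair $(\nabla\vartheta,-\vartheta_t)$ has the required divergence. It solves the weak equation with the force $\phi\mapsto(\nabla^2\vartheta,\nabla\phi)$, which is of the type just treated.

2. Suppose $B=0$. Step 1 gives a solution $(v',\pi')$ of \eqref{e:linear} for all $\phi\in W^{1,q'}$, but without the condition $v'|_{\Gamma_f}=0$. Choose a smooth $\chi_1$ equal to $1$ near $\operatorname{supp}\chi$ and to $0$ near $\Gamma_f$. The pair $(\chi_1v',\chi_1\pi')$ solves the required problem up to two errors: a force in $L_2L_q$, and the divergence
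\[
\nabla\chi_1\cdot v'\in L_2W^{1,q}\cap H^1(W^{1,q'})'.
\]
Both are supported in $\operatorname{supp}\nabla\chi_1$, and (S1) removes them.

3. Suppose that only $B$ is nonzero. Apply (S1) with $r=q/2$ and $f=-\dv B$. Since $\|v\|_{L_2L_{q/2}}\le T\|v_t\|_{L_2L_{q/2}}$, interpolation gives
\[
\|v\|_{L_2W^{3/2,q/2}}\le CT^{1/4}\|B\|_{L_2W^{1,q/2}} .
\]
The norm of $v$ in $W^{3/2,q/2}$ controls $\nabla v$ in $L_q(\Omega_f)$ and in $L_{2q/3}(\Gamma_f)$. Multiply the equation by $\nabla\psi$, where now $\psi=0$ on $\Gamma_s$ and $\partial_n\psi=0$ on $\Gamma_f$, with $n$ the outer normal. This yields
\[
(\pi,\Delta\psi)=(\epsilon(v)-B,\nabla^2\psi)-\int_{\Gamma_f}\epsilon(v)n\cdot\nabla\psi .
\]
As $2q/3$ is conjugate to $q_*$, we get $\|\pi\|_{L_q}\le C(\|v\|_{W^{3/2,q/2}}+\|B\|_{L_q})$.

4. Integrate \eqref{e:linear} in time. The pair $(Iv,I\pi)$ solves the stationary problem in (S2), with data $k-v$, $I(K+B)$, $I\dv R$ and $Ig$. Since $s<1-\beta$, Lemma~\ref{l:tools}(ii) gives $\|k-v\|_{\sB(X_s)}\le C\|\sD\|$. Applying (S2) with $j=s$ to differences in time, we bound $(Iv,I\pi)$ in $\sB(W^{1+s,q}\times W^{s,q})$.
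\end{proof}

Let $y_0\in Y_*$. Lemma~\ref{l:tools}(iv), applied to $v^0$ on $(0,1)$, gives $\|u_0\|_{L_q}\le C\|y_0\|_*$. Step 4, with $u_0-v^0$ in place of $k-v$, then shows that $(v^0,\pi^0)\in\sX_T$. Lemma~\ref{l:tools}(ii) with $\theta=\rho$ gives $[g_0]_\Gamma\le C\|y_0\|_*$. Thus
\begin{equation}\label{e:Ulin}
U^{\rm lin}=(v^0,\pi^0)+\mathcal S(0,0,0,0,g_0)\quad\text{satisfies}\quad\|U^{\rm lin}\|_T\le C\|y_0\|_* .
\end{equation}

\subsection{The nonlinear problem}
\begin{proof}[Proof of Theorem~\ref{t:det}]
By \eqref{e:split}, problem \eqref{e:ale} with its initial condition is equivalent to
\begin{equation}\label{e:fixed}
U=U^{\rm lin}+\mathcal S\sD(U),
\end{equation}
where $\sD(U)$ has the components
\begin{gather*}
k=(1-J)v,\qquad R=(\Id-A)v,\qquad B=(1-\chi)\,v\otimes v,\qquad g=\Lambda\zeta,\\
K=\bT(v,\pi)-\bS+v\otimes A(v-Ev)-B .
\end{gather*}
These satisfy the support, initial and boundary conditions required in Lemma~\ref{l:linear}.

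\smallskip
1. Let $\|U\|_T,\|U'\|_T\le r$ with $r$ small, and let $\|v(0)\|_{L_q},\|v'(0)\|_{L_q}\le N$ with $N\ge1$. We claim that, for some $\delta>0$,
\begin{multline}\label{e:nonlinear}
\|\sD(U)-\sD(U')\|\le Cr\|U-U'\|_T\\
+CN^2T^\delta\big(\|U-U'\|_T+\|v(0)-v'(0)\|_{L_q}\big).
\end{multline}
The map $U\mapsto F-\Id$ is linear and bounded into the algebra $\sB(W^{s,q})$. Hence $J-1$, $A-\Id$ and $F^{-1}-\Id$ are $O(r)$ in that algebra and depend on $U$ in a Lipschitz way. Each bound below is multilinear in the factors displayed. Differences are therefore estimated by changing one factor at a time.

\emph{Stress and divergence.} Piola's identity gives $\dv R=\operatorname{tr}((\Id-A)\nabla v)$. So $\dv R$ and the entries of $\bT-\bS$ are sums of products $af$, where $f$ is $\pi$ or an entry of $\nabla v$, and $a=O(r)$ in $\sB(W^{s,q})$. Lemma~\ref{l:tools}(iii) gives $[af]\le Cr[f]$.

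\emph{Convection.} We have $\|Ev\|_{W^{s,q}}\le C\|v\|_{W^{s,q}}$, and $[f]\le C\|f\|_{L_2W^{s,q}}$ by Lemma~\ref{l:tools}(ii). Thus
\[
[v\otimes A(v-Ev)]+[B]\le C\|v\|_{L_4W^{s,q}}^2\le CT^{1/2-s}\|v\|^2_{L_{2/s}W^{s,q}} .
\]
Also $T^{1/4}\|B\|_{L_2W^{1,q/2}}\le CT^{1/4}\|v\|_{L_\infty L_q}\|v\|_{L_2W^{1,q}}$. Now use \eqref{e:interp}.

\emph{Time derivatives.} The components of $k$ and $R$ are sums of terms $av_i$, where $a$ is a polynomial in $\nabla E\zeta$ without constant term. By Lemma~\ref{l:tools}(v),
\[
\|av\|_{L_2L_q}+\|av_t\|_{L_2\sW'}\le Cr\|U\|_T .
\]
Mollifying $v$ in time shows that $(av)_t=av_t+a_tv$. The Sobolev embedding of $\sW$ gives $\|a_tv\|_{\sW'}\le C\|\nabla Ev\|_{L_3}\|v\|_{L_q}$. Since $\frac56-\frac1q>\frac23$,
\[
\|\nabla Ev\|_{L_3}\le C\|v\|_{W^{2/3,3}(\Gamma_s)}\le C\|v\|_{W^{5/6,q}(\Omega_f)} .
\]
By \eqref{e:interp}, the norm of $a_tv$ in $L_2\sW'$ therefore carries a factor $T^{1/12}$.

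\emph{The solid.} We use Lemma~\ref{l:trace}. First,
\[
[\Lambda_0\zeta]_\Gamma\le C\|\zeta\|_{L_2W^{1+\rho,q}}\le CT^{1/2}\|U\|_T .
\]
Let $\kappa=1/100$ and $m\in\{-1/q,\rho\}$. On the compact surface $\Gamma_s$,
\[
H^{m+5/7+\kappa}\subset W^{m,q},\qquad W^{m+1-\kappa,q}\subset H^{m+5/7+\kappa+1/4}.
\]
Hence $M$ is bounded from $L_2W^{m+1-\kappa,q}$ to $L_2W^{m,q}$. Since it commutes with delays, it is also bounded between the corresponding spaces $\sB$. Using $IM\zeta_t=M\zeta$, we obtain
\[
[M\zeta_t]_\Gamma\le C\|v\|_{L_2W^{1-\kappa,q}(\Omega_f)}+C\|Iv\|_{\sB(W^{1+s-\kappa,q}(\Omega_f))}.
\]
The first term carries a factor $T^{\kappa/2}$ by \eqref{e:interp}. For the second, interpolate between $\sB(W^{1+s,q})$ and $\sB(W^{1,q})$ and use Lemma~\ref{l:tools}(ii). This bounds it by $CT^{(1-\beta)\kappa/s}\|U\|_T$, and \eqref{e:nonlinear} is proved.

\smallskip
2. Note that $\sD(0)=0$. Choose $r$ small. Then choose $T$ and a neighborhood of the given datum so that $\|U^{\rm lin}\|_T\le r/4$ throughout the neighborhood. This is possible by \eqref{e:Ulin}, and because $\|U^{\rm lin}\|_T\to0$ as $T\to0$ for a fixed datum. After decreasing $T$, Lemma~\ref{l:linear} and \eqref{e:nonlinear} show that the right side of \eqref{e:fixed} is a contraction on
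\[
\{U\in\sX_T:\ v(0)=u_0,\ \|U\|_T\le r\},
\]
with values of norm at most $r/2$. The same is true on every shorter interval. We obtain a fixed point $U$. Its Lipschitz dependence on the datum follows from \eqref{e:Ulin}, \eqref{e:nonlinear} and Lemma~\ref{l:hidden}.

Let $U'$ be any regular solution with the same datum. Whenever $\|U'\|_t\le r$, it equals $U$ on $(0,t)$, and so $\|U'\|_t\le r/2$. Continuity of $t\mapsto\|U'\|_t$ gives $U'=U$ on $(0,T)$.

\smallskip
3. It remains to check Definition~\ref{d:weak}. We have $E\zeta\in C([0,T];C^1(\overline\Omega_f))$, with norm $O(r)$. Extend it to $\mathbb R^3$ with Lipschitz constant $O(r)$, and by zero outside $\Omega$. For small $r$, the map $\Phi(t)$ is then a bi-Lipschitz homeomorphism of $\overline\Omega$. Put $u=v\circ\Phi^{-1}$. The constraint in \eqref{e:ale} says that $\dv u=0$.

For smooth solenoidal $\varphi$, the function $\varphi\circ\Phi$ lies in $H^1W^{1,q}$, so it may be used as a time-dependent test function in \eqref{e:ale}. The terms containing $\Phi_t$ cancel and the pressure drops out. What remains is \eqref{e:weak}.

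Finally, test \eqref{e:ale} with $v$. Mollification in time gives
\[
((Jv)_t,v)=\frac12\frac d{dt}\int J|v|^2+\frac12\int J_t|v|^2 .
\]
The field $v-Ev$ vanishes on $\partial\Omega_f$, and $\dv(A(v-Ev))=-J_t$. Hence the convective term cancels the last integral. Also $(\bS,\nabla v)=\int_{\Omega_f(t)}|\epsilon(u)|^2$. Adding the energy identity of Lemma~\ref{l:hidden} gives equality in \eqref{e:energy}.
\end{proof}

\section{Proof of the main result}\label{s:main}
\subsection{Almost sure existence}
We prove that
\begin{equation}\label{e:moment}
\mathbb E\,\|y_0^\omega\|_*^2\le C\|y_0\|_Y^2 .
\end{equation}
Consider first a datum of norm one that lies in the $j$-th blocks. The corresponding eigenvalues are comparable to $4^j$. Elliptic regularity gives, for $k=2,3,4$,
\[
\|v^0(t)\|_{H^k}+\|\pi^0(t)\|_{H^{k-1}}\le C2^{kj}e^{-c4^jt},\qquad
\|w^0(t)\|_{H^k}+2^j\|Iw^0(t)\|_{H^k}\le C2^{(k-1)j}.
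\]
Agmon's inequality $\|f\|_{L_\infty}^2\le C\|f\|_{H^1}\|f\|_{H^2}$ yields the pointwise bounds
\begin{equation}\label{e:pointwise}
\begin{aligned}
|v^0|+|\nabla v^0|+|\pi^0|&\le C2^{5j/2}e^{-c4^jt}&&\text{in }\Omega_f,\\
|Ig_0|+|g_0|+|\nabla_{\Gamma_s}Ig_0|&\le C2^{3j/2}&&\text{on }\Gamma_s .
\end{aligned}
\end{equation}

Let $\xi$ be uniformly distributed on the sphere of radius $R$ in $\mathbb R^N$. The even moments of $\xi\cdot l$ are at most those of a centered Gaussian variable of variance $R^2|l|^2/N$, and its odd moments vanish. For independent vectors $\xi_i$ of this kind it follows that
\[
\Big(\mathbb E\,\Big|\sum_i\xi_i\cdot l_i\Big|^q\Big)^{2/q}\le C\sum_i\frac{R_i^2|l_i|^2}{N_i}.
\]

Suppose that $y_0$ has finitely many nonzero blocks, and let $R_j$ be the norm of its part in the $j$-th blocks. At a fixed point $(t,x)$, each component of the quantities in \eqref{e:pointwise} is a linear functional of the blocks, and \eqref{e:pointwise} bounds the norms $|l_i|$. Since $N_j\ge8^j$, for the datum $y_0^\omega$ we get
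\begin{align*}
\big(\mathbb E(|v^0|+|\nabla v^0|+|\pi^0|)^q\big)^{2/q}&\le C\sum_jR_j^2\,4^je^{-2c4^jt},\\
\big(\mathbb E(|Ig_0|+|g_0|+|\nabla_{\Gamma_s}Ig_0|)^q\big)^{2/q}&\le C\sum_jR_j^2 .
\end{align*}
Now use Fubini's theorem and $\mathbb E\|f\|_{L_q}^2\le(\mathbb E\|f\|_{L_q}^q)^{2/q}$, and integrate the first bound in time. This proves \eqref{e:moment} for such $y_0$.

For general $y_0$, the partial sums of the blocks of $y_0^\omega$ are therefore Cauchy in $L_2(\mathcal G;Y_*)$, and \eqref{e:moment} follows. They are sums of independent vectors in a separable Banach space, so they converge almost surely by the It\^o--Nisio theorem. Theorem~\ref{t:det} now gives all the assertions of part 1 except the last. For the last one, apply Theorem~\ref{t:det} at the zero datum and combine \eqref{e:moment} with Chebyshev's inequality. \qed

\subsection{Generic non-existence}
For $L\in\mathbb N$, let $S_L$ be the set of data that have a weak solution on $[0,1/L]$ with bi-Lipschitz constant $L$. Every datum that has a weak solution belongs to some $S_L$. By Baire's theorem, it suffices to show that each $S_L$ is nowhere dense.

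Fix $\bar y=(\bar u|_{\Omega_f},\bar w,\bar z)$, where $\bar u\in C_c^\infty(\Omega)$ is solenoidal and $\bar w,\bar z\in C_c^\infty(\Omega_s)$. Such data are dense in $Y$. Indeed, a field in $H$ has zero flux through $\Gamma_s$. It therefore extends by a harmonic gradient in $\Omega_s$ to a solenoidal field on $\Omega$ with zero normal trace, and such fields are $L_2$ limits of solenoidal test functions.

We construct a family $z_\ell$, bounded in $L_2(\Omega_s)$, with the following property: for each $a>0$ and all sufficiently small $\ell$, no $y_0$ with
\begin{equation}\label{e:ball}
\|y_0-\bar y-(0,0,az_\ell)\|_Y\le\ell^2
\end{equation}
belongs to $S_L$. Since $a$ is arbitrary, this proves that $S_L$ is nowhere dense. Taking $\bar w=0$ proves it in the subspace $\{w_0=0\}$ as well. From now on, constants may depend on $L$, $\bar y$ and $a$, but not on $\ell$.

\smallskip
1. \emph{The pressure wave.} Put $\tau=\ell^{3/2}$ and $c_p=\sqrt{\lambda+2\mu}$, and fix $x_0\in\Gamma_s$. Let $0\le\theta\in C_c^\infty(B(0,1))$ with $\theta(0)=1$, and let $b\in C_c^\infty(-1,1)$ be even and nonzero. With $d$ and $\nu$ as in the proof of Lemma~\ref{l:trace}, set
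\[
w_\ell=\frac{\tau^{1/2}}\ell\,\theta\Big(\frac{x-x_0}\ell\Big)\Big[b\Big(\frac{t+d/c_p}\tau\Big)-b\Big(\frac{t-d/c_p}\tau\Big)\Big]\nu,\qquad z_\ell=\partial_tw_\ell(0).
\]
The function $w_\ell$ vanishes on $\Gamma_s$ and at $t=0$. For $t\le\tau$ its support has volume $O(\ell^2\tau)$, so $\|z_\ell\|_{L_2}\le C$. Its traction is
\[
g_\ell=-\frac{2c_p}{\ell\,\tau^{1/2}}\,\theta\Big(\frac{x-x_0}\ell\Big)\,b'(t/\tau)\,\nu .
\]
In $(\partial_t^2-\dv\sigma)w_\ell$ the terms containing $b''$ cancel, and the others are $O(\ell^{-2}\tau^{-1/2})$. This residual is therefore $O(\tau/\ell)=O(\ell^{1/2})$ in $L_1(0,\tau;L_2)$.

Suppose that a datum satisfying \eqref{e:ball} belongs to $S_L$. Let $(u,w)$ be a corresponding weak solution, and put $\zeta=w|_{\Gamma_s}$. All time norms below are taken over $(0,\tau)$. By Lemma~\ref{l:hidden},
\begin{equation}\label{e:traction}
\sigma(w)\nu=ag_\ell+e+\Lambda\zeta,\qquad\|e\|_{L_2L_2}\le C\ell^{1/2},\qquad\|e\|_{L_2L_{4/3}}\le C\ell .
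\end{equation}
To see this, note that the clamped wave with data $(\bar w,\bar z)$ has not reached $\Gamma_s$ by time $\tau$. The traction produced by the residual is $O(\ell^{1/2})$ in $L_2L_2$ and is supported within distance $C\ell$ of $x_0$. The error allowed in \eqref{e:ball} contributes $O(\ell^2)$.

\smallskip
2. \emph{Consequences of the Lipschitz bound.} Put
\[
X=\tau+\int_0^\tau\!\int_{\Omega_f(t)}|\epsilon(u)|^2 .
\]
By \eqref{e:energy}, $X\le C$. The sets $\Omega_f(t)$ are John domains with uniform constants. Korn's inequality modulo rigid motions therefore holds on them uniformly \cite{ADM}. The Poincar\'e, Sobolev and trace inequalities are transferred by $\Phi(t)$, and the condition $u|_{\Gamma_f}=0$ controls the rigid motion. Hence
\begin{equation}\label{e:korn}
\int_0^\tau\big(\|u\|_{L_6(\Omega_f(t))}^2+\|\zeta_t\|_{L_4(\Gamma_s)}^2\big)\le CX .
\end{equation}
We have $\|\zeta(t)\|_{W^{1,\infty}}\le C$, and on a surface $\|\zeta\|_{L_\infty}\le C\|\zeta\|_{W^{1,\infty}}^{1/3}\|\zeta\|_{L_4}^{2/3}$. Together with \eqref{e:korn} and Lemma~\ref{l:hidden}, this gives, for $t\le\tau$,
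\begin{equation}\label{e:zeta}
\|\zeta(t)\|_{L_4}\le C(\tau X)^{1/2},\quad\|\zeta(t)\|_{L_\infty}\le C(\tau X)^{1/3},\quad\|\Lambda\zeta\|_{L_2L_2}\le CX^{1/2}.
\end{equation}

At a point of $\Omega_f(t)\setminus\overline\Omega_f$, the map $\Phi(t)$ has degree $\pm1$, while the identity of $\Omega_f$ has degree $0$. By homotopy invariance, such a point has the form $x+r\zeta(t,x)$ with $x\in\Gamma_s$ and $0\le r\le1$. The area formula gives
\begin{equation}\label{e:volume}
|\Omega_f(t)\setminus\Omega_f|\le C\|\zeta(t)\|_{L_1}\le C(\tau X)^{1/2}.
\end{equation}

\smallskip
3. \emph{The dissipation is small.} Subtract the energy identity of the solid from \eqref{e:energy}. We have $\int_0^t\langle\Lambda\zeta,\zeta_t\rangle\ge0$, since this integral is the energy of the elastic solution with zero initial data. So, for almost every $t\le\tau$,
\begin{equation}\label{e:fluid-energy}
\int_0^t\!\int_{\Omega_f(t')}|\epsilon(u)|^2\le\frac12\int_{\Omega_f}|u_0|^2-\frac12\int_{\Omega_f(t)}|u|^2-\int_0^t\langle ag_\ell+e,\zeta_t\rangle .
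\end{equation}
Since $\frac12|u|^2\ge u\cdot\bar u-\frac12|\bar u|^2$, the difference of the kinetic energies is at most
\[
\frac12\|u_0-\bar u\|_{L_2(\Omega_f)}^2+\Big(\int_{\Omega_f}u_0\cdot\bar u-\int_{\Omega_f(t)}u\cdot\bar u\Big)+\frac12\Big(\int_{\Omega_f(t)}|\bar u|^2-\int_{\Omega_f}|\bar u|^2\Big).
\]
Each of these three terms is at most $C(\tau X)^{1/2}$. For the first, use \eqref{e:ball} and $X\ge\tau$. For the third, use \eqref{e:volume}. For the second, use \eqref{e:weak} with $\varphi=\bar u$, the bound on the kinetic energy, and
\[
\|\sigma(w)\nu\|_{L_1L_1}\le C\big(\ell\tau^{1/2}+(\tau X)^{1/2}\big)\le C(\tau X)^{1/2}.
\]

By \eqref{e:traction} and \eqref{e:korn}, the term containing $e$ in \eqref{e:fluid-energy} is at most $C\ell X^{1/2}\le C(\tau X)^{1/2}$. In the term containing $g_\ell$ we integrate by parts in time and use \eqref{e:zeta}:
\[
\Big|\int_0^t\langle g_\ell,\zeta_t\rangle\Big|\le C\ell\tau^{-1/2}\|\zeta\|_{L_\infty L_\infty}\le C\ell^{3/4}X^{1/3}.
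\]
Letting $t\uparrow\tau$, we find $X\le C(\tau X)^{1/2}+C\ell^{3/4}X^{1/3}$. Therefore
\begin{equation}\label{e:small}
X\le C\ell^{9/8}.
\end{equation}

\smallskip
4. \emph{The force cannot be balanced.} Let $\Gamma_\ell=\Gamma_s\cap B(x_0,\ell)$, and let $\bar x(t)$ be the mean of $\Phi(t)$ over $\Gamma_\ell$. Then
\[
|\Phi(t,x)-\bar x(t)|\le2L\ell\quad\text{on }\Gamma_\ell,\qquad|\bar x'(t)|\le C\ell^{-1/2}\|\zeta_t\|_{L_4}.
\]
Choose a solenoidal $\Theta\in C_c^\infty(\mathbb R^3)$ equal to $\nu(x_0)$ on $B(0,3L)$. We use in \eqref{e:weak} the test function
\[
\varphi(t,y)=b'(t/\tau)\,\Theta\Big(\frac{y-\bar x(t)}\ell\Big).
\]
It vanishes at $t=0$ and for $t\ge\tau$. By \eqref{e:zeta} it is supported in $\Omega$ when $\ell$ is small. It is admissible because $\bar x$ can be approximated in $H^1(0,\tau)$ by smooth curves.

On $\Gamma_\ell$ we have $\varphi\circ\Phi=b'(t/\tau)\nu(x_0)$. Hence
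\begin{equation}\label{e:force}
\Big|\int_0^\tau\langle g_\ell,\varphi\circ\Phi\rangle\Big|\ge c\,\ell\tau^{1/2}=c\,\ell^{7/4}.
\end{equation}
On $\Gamma_s$, the function $\varphi\circ\Phi$ is supported within distance $C\ell$ of $x_0$. By \eqref{e:traction}--\eqref{e:zeta} and H\"older's inequality, the other terms of \eqref{e:weak} satisfy
\begin{align*}
\Big|\int_0^\tau\langle e+\Lambda\zeta,\varphi\circ\Phi\rangle\Big|&\le C\ell^{7/4}\big(\ell^{1/2}+X^{1/2}\big),\\
\iint|\epsilon(u)|\,|\nabla\varphi|&\le C(\tau\ell X)^{1/2},\\
\iint\big(|u|\,|\varphi_t|+|u|^2|\nabla\varphi|\big)&\le C\big(\ell^{5/2}\tau^{-1/2}X^{1/2}+\ell X\big).
\end{align*}
By \eqref{e:small}, each right side is $O(\ell^{29/16})$. Comparison with \eqref{e:force} gives $a\le C\ell^{1/16}$, which is false for small $\ell$. Thus no datum satisfying \eqref{e:ball} belongs to $S_L$, and Theorem~\ref{t:main} is proved. \qed

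\end{document}
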